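# Stabilizable Models without Regressor Excitation: Randomized Polynomial-Time Identification and Adaptive Control for a Fixed Number of Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A procedure of regressor extension, regularization and mixing is proposed that turns data of arbitrary excitation rank into a robustly stabilizable model. It applies to discrete-time strictly proper linear plants with a fixed number of outputs. It needs a bound on the equation error and one number $\nu$ that bounds the order, the number of channels and the inverse stabilizability margin. First, in expected time polynomial in $\nu$, it returns a model whose order, inverse margin and loss of fit are polynomial in $\nu$. Second, the certainty-equivalence controller built on it stabilizes every such plant with no probing signal and polynomially many model changes, under unmodelled dynamics of inverse-polynomial gain. Time is counted in exact real arithmetic, and the exponents are large.

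## 1. Introduction

Much recent work on identification, a large part of it based on dynamic regressor extension and mixing (DREM) [1], aims to weaken the excitation that an estimator needs. Glushchenko and Lastochkin [2] admit regressors of any nonzero rank by adding a regularization step to DREM. When the extended regressor has a constant nullspace with orthonormal basis $V_2$, their estimate of $\theta$ is driven to the minimum-norm solution $\theta-V_2V_2^{\rm T}\theta$. The law of [3] keeps a prior guess in the nullspace instead. Adaptive control with relaxed excitation and over-parameterized plants are left in [2] as open directions.

Both directions raise the question of what should be put in the nullspace. The choice does not affect the fit, but it decides whether a controller can be designed, because the model may have an unstable pole–zero cancellation. This is the classical stabilizability, or singularity, problem of indirect adaptive control. Three main groups of solutions are known.

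The first group [4–6] corrects the least-squares estimate in its poorly excited directions, deterministically or at random, to keep a Sylvester or controllability determinant away from zero. The true parameterization has to be controllable. In general, a determinant bound certifies only a margin that is exponentially small in the order. Overmodelled plants are treated in [7], to my knowledge without polynomial bounds.

The second group [8, 9] confines the estimate to a compact set of admissible models. One must then optimize over a nonconvex set or cover it by convex pieces. For all plants of a given order and margin, the standard covering bound is exponential.

The third group excites the plant deliberately [10, 11]. Polynomial time together with polynomial robustness is obtained in this way in [11], for fully actuated plants with measured state.

Thus, no method known to me finds, in polynomial time and from arbitrary data, a fitting model with an inverse-polynomial stabilizability margin. Such a method is given here. The eigenvalue test of [2] is applied at each point of the unit disc of the delay variable, and the disc is split in two:

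- where the data determine the value of the transfer function, a convex problem selects phases that exclude a cancellation;
- where they do not, a small random correction excludes it.

The two parts are joined by raising the order of the model, so over-parameterization is used as a resource.

The main result is a randomized polynomial-time identification procedure with polynomial loss of order, margin and fit (Theorems 1 and 2), and a polynomially robust adaptive controller without probing (Theorem 3). The plant is discrete-time, the number of outputs is fixed, and bounds on the order, margin and disturbance are known. The plant may be unstable and non-minimum-phase, and may have stable cancellations.

Several tools are borrowed. The $\bar\partial$-corrections come from the corona theorem [12, 13], and the construction of invertible functions on sublevel sets is related to [14]. The transport of eigenvectors is Kato's [15], and the phase sums over grid squares are those of [16]. Random correction appears in [6], and the determinant count of model changes follows [17].

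### Notation

The symbol $|\cdot|$ is the Euclidean or Frobenius norm, $\sigma_1\ge\sigma_2\ge\dots$ are singular values, and $\langle a,b\rangle=ab^*$ for rows. A polynomial is identified with its array of coefficients, whose Euclidean norm is $\|\cdot\|$. The closed unit disc is $D_0$. There are $p$ outputs and $m\ge1$ inputs, and $w_t=(y_t,u_t)\in\mathbb R^{p+m}$.

**Definition 1.** For an integer $\nu\ge p+m$, the class $\mathcal S_\nu$ consists of the real $p\times(p+m)$ polynomial matrices $P(z)=\sum_jP_jz^j=[A(z),-B(z)]$ of degree at most $\nu$ with $B(0)=0$ and
$$\nu^{-1}\le\sigma_p(P(z))\le\sigma_1(P(z))\le1,\qquad z\in D_0. \tag{1.1}$$

Here $z$ is the delay, so (1.1) is a quantitative Hautus condition. After scaling, every stabilizable strictly proper difference equation belongs to some $\mathcal S_\nu$.

**Definition 2.** A data set is a finite family of records $(w_0,\dots,w_T)$. For a polynomial $P$ of degree at most $k$, its residual is
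$$R_k(P)=\Big(\sum_{\text{records}}\ \sum_{t=k}^{T}\Big|\sum_{j=0}^kP_jw_{t-j}\Big|^2\Big)^{1/2}. \tag{1.2}$$

Running time is counted in exact real arithmetic. Elementary functions, Hermitian eigenvalue decomposition and Gaussian sampling are available as operations.

## 2. Problem statement

The plant is
$$\sum_{j=0}^{\nu}P_jw_{t-j}=d_t, \tag{2.1}$$
where $P$ is unknown and $d_t$ is the equation error.

**Assumption 1.** $P\in\mathcal S_\nu$, and $\nu$ is known.

Nothing is assumed about excitation. Given a data set and $\varepsilon>0$ with $R_\nu(P)\le\varepsilon$, the aim is to compute a model such that
$$\hat P\in\mathcal S_L,\qquad R_L(\hat P)\le\varepsilon, \tag{2.2}$$
where $L$ and the running time are polynomial in $\nu$. The one-step prediction errors of such a model then have total norm at most $L\varepsilon$.

### 2.1. Minimum-norm estimate

Let $y_t=2y_{t-1}+u_{t-1}$ produce the record $u_t=0$, $y_t=2^t$. For any regression order, the minimum-norm solution has $A(1/2)=0$ and $B=0$. It fits exactly and is cheap to compute, but it is not stabilizable.

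### 2.2. Search over the admissible set

Minimizing $R_\nu$ over $\mathcal S_\nu$ gives (2.2) with $L=\nu$, but the problem is nonconvex. In the example above, the input gains $+1$ and $-1$ both fit, and their average is not stabilizable. The goal is to combine the tractability of the first approach with the guarantee of the second, up to polynomial factors.

## 3. Main result

All proofs are collected in the Appendix.

### 3.1. Extension and regularization

Let $\Phi$ be the sum of $\phi_t\phi_t^{\rm T}$ over all records and all $t\ge\nu$, where $\phi_t=(y_t,w_{t-1},\dots,w_{t-\nu})$. Put
$$Q=(I+\varepsilon^{-2}\Phi)^{-1/2}. \tag{3.1}$$
As $\varepsilon\to0$, this matrix tends to the projector onto the nullspace of $\Phi$. Each of its rows is the coefficient vector of a row polynomial of degree at most $\nu$ with no $u_t$ term. In this way $Q$ is read as a polynomial matrix $Q(z)$ with $p+m$ columns.

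**Proposition 1.** *For every constant real row $a$,*
$$\|aQ\|^2+\varepsilon^{-2}R_\nu(aQ)^2=|a|^2. \tag{3.2}$$
*If some $P\in\mathcal S_\nu$ has $R_\nu(P)\le\varepsilon$, then*
$$\sigma_p(Q(z))\ge\nu^{-2},\qquad z\in D_0. \tag{3.3}$$

By (3.3), at each point of the disc some fitting model has no cancellation. The difficulty is to find one model that works at all points.

### 3.2. Mixing

In this subsection $Q$ is any real polynomial matrix whose degree and dimensions are at most $\nu$, where $\nu\ge2$, and
$$\nu^{-1}\le|Q(z)|\le1,\qquad z\in D_0. \tag{3.4}$$
If necessary, $\nu$ is increased to exceed a sufficiently large absolute constant. Let $\Delta(z)$ be the vector of all $2\times2$ minors of $Q(z)$, and set
$$D_j=\{|z|\le1+j\nu^{-3}\},\qquad \eta=\nu^{-28},\qquad h=\nu^{-44}.$$

**Step 1 (rank test).** Take the closed squares of the grid $h(\mathbb Z+i\mathbb Z)$ that meet $D_1$ and have a vertex with $|\Delta|\le\eta$. Let $U$ be their union with all holes filled in. At each vertex $z$ of $U$, compute a unit row $v(z)$ with $vQ^*Q=\sigma_1^2v$. It is determined up to a phase.

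**Step 2 (choice of phases).** Introduce real unknowns $\ell(z)$ at the vertices of $U$ and $\omega_e$ on its oriented edges, with $\omega_e$ changing sign when $e$ is reversed. For $e=(z,z')$ write $\tau_e=\ell(z')-\ell(z)+i\omega_e$ and $\bar e=(\bar z,\bar z')$. Solve the convex system
$$
\begin{gathered}
-1-5\ln\nu\le\ell(z)\le1,\qquad \ell(\bar z)=\ell(z),\qquad \omega_{\bar e}=-\omega_e,\qquad |\tau_e|\le\nu^{-1},\\
\sum_{e\in\partial S}\omega_e=\arg\prod_{(z,z')\in\partial S}\langle v(z'),v(z)\rangle,\qquad |\tau_{e_1}+i\tau_{e_2}|\le h\nu^{-1}.
\end{gathered}\tag{3.5}
$$
The second line is imposed for every square $S\subset U$, each of its horizontal sides $e_1$ directed rightwards, and each of its vertical sides $e_2$ directed upwards. The argument is the principal one.

Choose a root vertex in each component of $U$. If the component meets the real axis, take a real root and a real $v$ there. For the other components, use conjugate roots and conjugate vectors in mirror pairs. Moving from the roots along spanning trees, change the phases of $v$ so that $\arg\langle v(z'),v(z)\rangle=\omega_e$ on the tree edges.

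**Step 3 (fitting).** Let $\Gamma=D_0\cap\nu^{-433}(\mathbb Z+i\mathbb Z)$. For $z\in U$, let $[z]$ be a vertex of a square of $U$ containing $z$. Find a real polynomial row $c^\flat$ of degree at most $\nu^4$ such that $\|c^\flat\|\le\nu^{67}$ and
$$\operatorname{Re}\langle c^\flat(z)Q(z),v([z])\rangle\ge1\quad\text{for all }z\in\Gamma\text{ with }|\Delta(z)|\le\nu^{-67}. \tag{3.6}$$
This problem is also convex.

**Step 4 (random correction).** Draw independent standard real Gaussian rows $\xi,\xi'$ and put $c=c^\flat+\nu^{-2}(\xi+z\xi')$. Repeat until $|\xi|+|\xi'|\le\nu$ and $|cQ|\ge\nu^{-359}$ on $\Gamma$. Return $c/\|c\|$.

**Theorem 1.** *There is an absolute constant $C$ such that, for every $Q$ as above, Steps 1–4 take expected time at most $\nu^C$ and return a real polynomial row $c$ with*
$$\deg c\le\nu^C,\qquad\|c\|=1,\qquad |c(z)Q(z)|\ge\nu^{-C}\quad(z\in D_0). \tag{3.7}$$

**Remark 1.** The Smith normal form shows that some polynomial combination of the rows of $Q$ has no zeros in $D_0$. The content of Theorem 1 is the polynomial bounds on the margin and the time. Only the time is random, since every returned row satisfies (3.7).

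### 3.3. Identification of a stabilizable model

Return to the matrix (3.1), with rows $q_i(z)$. For one output, the model is a multiple of $cQ$. For $p$ outputs, start from $\pi_0=1$. At stage $k=1,\dots,p$, apply Theorem 1 to the suitably scaled matrix $Q_k$ whose rows are the exterior products $\pi_{k-1}\wedge q_i$. With the resulting row $c_k$, put $\pi_k=\pi_{k-1}\wedge(c_kQ)$. The model $\hat P$ is a multiple of the matrix with rows $c_1Q,\dots,c_pQ$.

**Theorem 2.** *For each $p$ there is an integer $C_p$ such that the following holds with $L=\nu^{C_p}$. For every data set and every $\varepsilon>0$ satisfying (3.3), the procedure computes from $\Phi$, in expected time at most $L$, a model satisfying (2.2). In particular, it does so whenever Assumption 1 holds and $R_\nu(P)\le\varepsilon$, whatever the rank of $\Phi$.*

**Remark 2.** The pointwise test (3.3) is therefore necessary for the existence of a fitting model in $\mathcal S_\nu$, and sufficient for the existence of one in $\mathcal S_L$. It complements the data-based Hautus test of [18], which concerns the stabilizability of all fitting models.

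### 3.4. Singularity-free adaptive control

Put $\varphi_t=(y_t,w_{t-1},\dots,w_{t-L})$. The equation $\hat P\varphi_{t+1}=0$ and the shift of the stored samples define a state model $\varphi_{t+1}=\mathcal A\varphi_t+\mathcal Bu_t$.

**Proposition 2.** *For fixed $p$ there is $\Lambda\ge L$, polynomial in $\nu$, with the following property. For every $\hat P\in\mathcal S_L$, polynomially many steps of the Riccati recursion give $F$ and $Y$ such that*
$$I\preceq Y\preceq\Lambda I,\qquad F^{\rm T}F\preceq\Lambda I,\qquad(\mathcal A+\mathcal BF)^{\rm T}Y(\mathcal A+\mathcal BF)\preceq(1-\Lambda^{-1})Y. \tag{3.8}$$

Measurements start at time $-L$, equation (2.1) holds for $t\ge\nu-L$, and the loop is closed at $t=0$. Earlier inputs are arbitrary and may be zero. For a signal $x$, write
$$\|x\|_t^2=\sum_{s\le t}\lambda^{2(t-s)}|x_s|^2.$$
The sum starts at $-L$ for $w$, at $\nu-L$ for $d$, and at $0$ for $\varphi$. The number $M$ below is specified in Theorem 3.

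**Assumption 2.** For known $\lambda\in[1-M^{-1},1]$ and $\bar d\ge0$,
$$\|d\|_t\le M^{-1}\|w\|_{t-1}+\bar d,\qquad t\ge0. \tag{3.9}$$

The first term admits nonlinear and time-varying unmodelled dynamics. The second admits bounded noise if $\lambda<1$, and finite-energy noise if $\lambda=1$.

Set $\kappa=(8L\Lambda^{3/2})^{-1}$, $\varepsilon=\kappa/\nu$ and $\rho_t=\|\varphi\|_t+M\bar d$. Start with an empty data set and $\hat P=[I,0]$. At each $t\ge1$, after measuring $y_t$, test the current model on the whole history:
$$\|\hat P\varphi\|_t>\kappa\rho_t. \tag{3.10}$$
If (3.10) holds, add the records $\lambda^{t-s}\varphi_s/\rho_t$, $0\le s\le t$, to the data set, and recompute $\hat P$ and $F$. Each record has $L+1$ samples, and its last input is not needed. In all cases apply
$$u_t=F\varphi_t. \tag{3.11}$$
The history need not be stored. It suffices to keep the filter $\Psi_t=\lambda^2\Psi_{t-1}+\varphi_t\varphi_t^{\rm T}$, with $\Psi_{-1}=0$, and the sum of $\Psi_t/\rho_t^2$ over the update times. The matrix $\Phi$ is a sum of principal submatrices of the latter.

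**Theorem 3.** *For each $p$ there is $C'_p$ such that the following holds with $M=\nu^{C'_p}$. Under Assumptions 1 and 2, for every initial condition:*

1. *the model always belongs to $\mathcal S_L$ and changes at most $M$ times;*
2. *each time step takes expected time at most $M$;*
3. *$\|\varphi\|_t\le e^{M}(\lambda^t|\varphi_0|+\bar d)$ for all $t\ge0$;*
4. *if $\lambda<1$, then $\limsup_{t\to\infty}\|\varphi\|_t\le M\bar d$.*

For $\lambda<1$ and $\bar d=0$, the input and output thus converge to zero exponentially. The transient bound is exponential in a power of $\nu$, while the asymptotic gain and the inverse robustness margin are polynomial.

**Remark 3.** The gain $M^{-1}$ in (3.9) cannot be improved beyond order $1/\nu$, even for a known plant. For $\nu\ge9$, the plant $P=\frac14[1-2z,\,-9z/\nu]$ belongs to $\mathcal S_\nu$, and $d_t=-9u_{t-1}/(4\nu)$ disconnects its input.

## 4. Examples

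The examples are analytic. They use the plant $y_t=2y_{t-1}+u_{t-1}$, a low regression order and the limit $\varepsilon\to0$. Constant changes of basis in the rows of $Q$ are omitted.

### 4.1. Regressor of rank one

For the record of Section 2.1 and order one, $Q(z)=\operatorname{diag}(1-2z,z)$. The set $U$ consists of two small patches around $0$ and $1/2$, with directions $(1,0)$ and $(0,1)$ at their centres. Step 2 fixes a sign on each patch. The constraint near $1/2$ excludes the minimum-norm model $(1-2z,0)$. Depending on the signs, it admits a multiple of one of the stabilizable models $(1-2z,\pm z)$.

### 4.2. Overestimated order

Suppose that the data determine the transfer function and that order two is used. The fitting models are $(c_1+c_2z)(1-2z,-z)$. Those with $|c_2|>|c_1|$ form an open set of non-stabilizable models, so no small correction that preserves the fit repairs them. Here $\Delta\equiv0$ and $U$ covers the disc. The unstable cancellation is excluded by Steps 2 and 3.

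## 5. Conclusion

For discrete-time plants with a fixed number of outputs and known bounds on the order, margin and equation error, a robustly stabilizable model can be computed from arbitrary data in randomized polynomial time. Unlike the minimum-norm estimate, it always admits a controller with polynomial bounds. The resulting adaptive system needs no probing signal and tolerates unmodelled dynamics of inverse-polynomial gain.

The exponents obtained are far too large for direct implementation. The following problems remain open:

- reducing them to a practical size and analysing finite precision;
- removing their dependence on the number of outputs;
- obtaining the same guarantees without raising the model order;
- extending the procedure to continuous time.

## Appendix

The constants in $O(\cdot)$ are absolute. A function is called *symmetric* if $f(\bar z)=\overline{f(z)}$. Four standard facts are used.

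**(F1)** If a vector polynomial $f$ of degree $k$ has $|f|\le1$ on $D_0$, then $|f|\le R^k$ and $|f'|\le kR^k$ on $|z|\le R$, for $R\ge1$ (Bernstein's inequalities).

**(F2)** For a bounded measurable vector function $f$ supported in $|z|\le2$, the transform
$$\mathcal Cf(z)=\frac1\pi\int\frac{f(\zeta)}{z-\zeta}\,dA(\zeta)$$
is continuous, $|\mathcal Cf|\le4\sup|f|$, and $\bar\partial\,\mathcal Cf=f$ in distributions. Here $\bar\partial=\frac12(\partial_x+i\partial_y)$. A continuous function annihilated by $\bar\partial$ is holomorphic. Both $\mathcal C$ and $\bar\partial$ preserve symmetry.

**(F3)** If a continuous subharmonic function on a domain has a continuous superharmonic majorant, its least harmonic majorant exists and lies between the two [19].

**(F4)** Suppose that the solution set of a system of linear equations and linear or Euclidean-norm inequalities lies in a known ball of radius $R$. Suppose it contains a ball of radius $r$ in the affine space defined by the equations. Then the ellipsoid method finds a solution in time polynomial in the size of the system and $\ln(R/r)$ [20].

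**Lemma** (cf. [13]). *Let $f$ be a real vector polynomial with $0<\mu\le|f|\le2$ and $|f'|\le b$ on $|z|\le R$, where $b\ge1$ and $R\le2$. Then there is a symmetric holomorphic vector $x$ on $|z|<R$ with $\sum_jf_jx_j=1$ and $|x|=O(b\mu^{-3})$.*

*Proof.* Let $a=\bar f/|f|^2$, so that $|a|\le\mu^{-1}$ and $|\bar\partial a|=O(b\mu^{-2})$. Integrating over the disc, put
$$x_j=a_j+\sum_kf_k\,\mathcal C(a_j\bar\partial a_k-a_k\bar\partial a_j).$$
Antisymmetry gives $\sum f_jx_j=1$. Since $\sum f_ka_k=1$ and $\sum f_k\bar\partial a_k=0$, we have $\bar\partial x_j=0$. The bound follows from (F2). ∎

### Proof of Proposition 1

For a row polynomial $q$ we have $R_\nu(q)^2=q\Phi q^{\rm T}$, so (3.1) gives (3.2). The coefficient matrix $Q$ is invertible, so $P(z)=HQ(z)$ for a constant real $H$. By (3.2) and Parseval's identity, $|H|^2\le p+1\le\nu$. Hence $\nu^{-1}\le\sigma_p(P(z))\le\sqrt\nu\,\sigma_p(Q(z))$, which implies (3.3). ∎

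### Proof of Theorem 1

Increasing $\nu$ to an absolute constant only changes $C$, so $\nu$ is taken large throughout.

**1. Preliminary bounds.** By (F1) and (3.4), on $D_3$,
$$(2\nu)^{-1}\le|Q|\le2,\qquad|Q'|\le2\nu,\qquad|\Delta|\le2,\qquad|\Delta'|\le4\nu. \tag{A.1}$$
Let $\tilde Q(z)$ be a best rank-one approximation to $Q(z)$, and let $s=|Q-\tilde Q|$. The identity $|\Delta|^2=\sum_{j<k}\sigma_j^2\sigma_k^2$ gives $\frac12|Q|^2s^2\le|\Delta|^2\le|Q|^2s^2$. Therefore
$$s\le3\nu|\Delta|\ \text{ on }D_3,\qquad\sigma_2(Q)\ge|\Delta|/\nu\ \text{ on }D_0. \tag{A.2}$$

By (A.1), $|\Delta|\le2\eta$ on the squares selected in Step 1. The maximum principle extends this bound to the holes, and hence to all of $U\subset D_2$. Conversely, if $z\in D_1$ and $|\Delta(z)|\le\eta/2$, every square containing $z$ is selected. Such a point is interior to $U$.

**2. A reference row.** The objects in this part are used only in the analysis. Let
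$$\Omega=\{z\in\operatorname{int}D_3:|\Delta(z)|<\nu^{-14}\}.$$
Its components are simply connected, by the maximum principle. We construct symmetric holomorphic rows $g$ and $c^\circ$ on $\Omega$ such that
$$g=c^\circ Q,\qquad\nu^{-5}\le|g|\le1,\qquad|c^\circ|=O(\nu^4)|g|. \tag{A.3}$$

The Lemma, applied to the entries of $Q$, gives a symmetric holomorphic matrix $X$ with $\operatorname{tr}(XQ)=1$ and $|X|=O(\nu^4)$. On $\Omega$, (A.2) gives $\operatorname{tr}(X\tilde Q)=1+O(\nu^{-9})$. Thus $E=X\tilde Q/\operatorname{tr}(X\tilde Q)$ is a rank-one idempotent with
$$|E|=O(\nu^4),\qquad|XQ-E|=O(\nu^{-5}).$$
On the circle $|\zeta-1|=1/2$, its resolvent $E/(\zeta-1)+(I-E)/\zeta$ has norm $O(\nu^4)$. By a Neumann series, the same bound holds along the segment from $E$ to $XQ$. So $XQ$ has exactly one eigenvalue $\varkappa$ inside the circle, and it is simple. This eigenvalue and its spectral projector $\Pi$ are symmetric and holomorphic on $\Omega$, with $|\varkappa|\ge1/2$ and $|\Pi|\le\nu^5$.

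On a component of $\Omega$, solve $g_0'=g_0\Pi'$ from a nonzero initial row with $g_0=g_0\Pi$. The solution is single-valued and never zero. Since $\Pi\Pi'\Pi=0$, the row $r=g_0(I-\Pi)$ satisfies $r'=-r\Pi'\Pi$, so it vanishes identically. Hence $\Pi=ag_0$ for a holomorphic column $a$, and $1\le|a||g_0|\le\nu^5$.

The subharmonic function $\ln|g_0|$ lies below the superharmonic function $5\ln\nu-\ln|a|$. By (F3), its least harmonic majorant lies between them. Write that majorant as $\operatorname{Re}H$ with $H$ holomorphic. Then $g=e^{-H}g_0$ and $c^\circ=gX/\varkappa$ satisfy (A.3).

If the component meets the real axis, start at a real point with $g_0$ and $H$ real there. Uniqueness then gives symmetry. The other components are treated in mirror pairs.

**3. Feasibility of Step 2.** By (A.1), the $\nu^{-16}$-neighbourhood of $U$ lies in $\Omega$. Cauchy's estimates give, on $U$,
$$|g'|\le\nu^{21}|g|,\qquad|g''|\le2\nu^{37}|g|. \tag{A.4}$$
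Also $s\le6\nu^{-27}$ there, so $\sigma_1(Q)$ is simple. The row $c^\circ\tilde Q$ is a multiple of $v$. By (A.3), the unit row $\hat g=g/|g|$ is therefore within $O(\nu^{-23})$ of the line $\mathbb Cv$.

At each vertex, let $v^\circ$ be the unit multiple of $v$ with $\langle v^\circ,g\rangle>0$. It is symmetric, and
$$v^\circ=\alpha\hat g+r,\qquad\alpha>0,\quad r\perp\hat g,\quad|r|=O(\nu^{-23}).$$
Define $\ell^\circ=\ln|g|$ and $\omega^\circ_e=\arg\langle v^\circ(z'),v^\circ(z)\rangle$ for $e=(z,z')$.

Along an edge, $\hat g$ changes by $O(\nu^{21}h)=O(\nu^{-23})$. Hence the three terms containing $r$ in this inner product are $O(\nu^{-46})$. For example, $\langle r(z'),\hat g(z)\rangle=\langle r(z'),\hat g(z)-\hat g(z')\rangle$. Thus
$$\omega_e^\circ=\arg\langle g(z'),g(z)\rangle+O(\nu^{-46}).$$
With $\gamma=\langle g',g\rangle/|g|^2$, Taylor's formula and (A.4) now give
$$\tau^\circ_e=\gamma(z)(z'-z)+O(\nu^{-46}). \tag{A.5}$$
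Here $|\gamma|\le\nu^{21}$, and $\gamma$ varies by $O(\nu^{42}h)$ on a square. Since $h+i(ih)=0$, it follows that
$$\tau_e^\circ=O(\nu^{-23}),\qquad\tau^\circ_{e_1}+i\tau^\circ_{e_2}=O(\nu^{-46})=O(h\nu^{-2}).$$

The product in (3.5) does not depend on the phases of $v$. Evaluated at $v^\circ$, its four factors have small arguments, whose sum is the principal argument of the product. So $(\ell^\circ,\omega^\circ)$ satisfies (3.5), with inverse-polynomial slack in every inequality. By (F4), Step 2 takes polynomial time.

**4. Any solution of Step 2 gives almost holomorphic phases.** The difference $\omega-\omega^\circ$ sums to zero around each square of $U$. Every edge cycle in $U$ is the sum of the boundaries of grid squares, weighted by its winding numbers. Squares outside $U$ have weight zero, since the complement of $U$ is connected. Hence
$$\omega_e-\omega_e^\circ=\beta(z')-\beta(z)$$
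for a real function $\beta$ that vanishes at the roots.

After the change of phases, $v=\varsigma e^{i\beta}v^\circ$, where $\varsigma$ is a unimodular constant on each component. The symmetry constraints and the choice of roots imply that $\beta(\bar z)=-\beta(z)$ and that $\varsigma$ is symmetric.

Interpolate $\psi=\ell-\ell^\circ+i\beta$ bilinearly on each square. Its edge increments are $\tau_e-\tau_e^\circ$. On a square, $2h\bar\partial\psi$ is a convex combination of the four numbers
$$(\tau_{e_1}+i\tau_{e_2})-(\tau^\circ_{e_1}+i\tau^\circ_{e_2}).$$
Thus $|\bar\partial\psi|\le1/\nu$. Also, $\psi$ varies by $O(1/\nu)$ on each square. By (F2), the row
$$c_0=\varsigma\exp\big(\psi-\mathcal C(1_U\bar\partial\psi)\big)\,c^\circ$$
is symmetric and holomorphic in the interior of $U$.

At a vertex, $\varsigma e^\psi g=e^\ell\varsigma e^{i\beta}\hat g=e^\ell(v+O(\nu^{-23}))$. Therefore, for $z\in U$,
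$$c_0(z)Q(z)=e^{\ell([z])}\big(v([z])+O(1/\nu)\big).$$
Together with (A.3) and the bounds on $\ell$, this yields
$$|c_0|=O(\nu^4),\qquad\operatorname{Re}\langle c_0(z)Q(z),v([z])\rangle\ge\tfrac13\nu^{-5}. \tag{A.6}$$

**5. Feasibility of Step 3.** Let $\chi$ equal $1$ where $|\Delta|\le\eta/4$, equal $0$ where $|\Delta|\ge\eta/2$, and be linear in $|\Delta|$ in between. By part 1, $\chi c_0$ extends by zero to a locally Lipschitz function on $\operatorname{int}D_1$. Put
$$c_1=\chi c_0-\sum_k\Delta_k\,\mathcal C\Big(1_{D_1}\frac{\bar\Delta_k}{|\Delta|^2}\,c_0\,\bar\partial\chi\Big),$$
where the integrand is zero wherever $\bar\partial\chi=0$. Then $\bar\partial c_1=0$, so $c_1$ is holomorphic in $\operatorname{int}D_1$. It is symmetric, so its Taylor coefficients are real.

We have $|\bar\partial\chi|=O(\nu/\eta)$, and $|\Delta|\ge\eta/4$ on its support. Hence
$$|c_1-\chi c_0|=O(\nu^5\eta^{-2})|\Delta|=O(\nu^{61})|\Delta|. \tag{A.7}$$
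In particular $|c_1|=O(\nu^{61})$, and $|c_1-c_0|=O(\nu^{-6})$ where $|\Delta|\le\nu^{-67}$.

Let $c_2$ be the Taylor polynomial of $c_1$ of degree $\nu^4$. By Cauchy's estimates, on $D_0$,
$$|c_2-c_1|=O\big(\nu^{64}(1+\nu^{-3})^{-\nu^4}\big)=O(\nu^{-6}).$$
By (A.6), the row $8\nu^5c_2$ satisfies (3.6) with $2$ in place of $1$. By Parseval's identity, its coefficient norm is $O(\nu^{66})$. So (F4) applies to Step 3.

**6. Step 4 succeeds with high probability.** By Markov's inequality, $|\xi|+|\xi'|\le\nu$ with probability $1-O(1/\nu)$. On this event, (3.6) gives $|cQ|\ge1/2$ at all points of $\Gamma$ with $|\Delta|\le\nu^{-67}$.

Fix any other point $z=x+iy$ of $\Gamma$. By (A.2), $\sigma_2(Q(z))\ge\nu^{-68}$. Let the columns of $Z$ be the first two left singular vectors of $Q(z)$, so that $|cQ|\ge\sigma_2|cZ|$. If $|cQ|<\nu^{-359}$, then the Gaussian vector $(\xi+z\xi')Z\in\mathbb C^2=\mathbb R^4$ lies in a fixed ball of radius $r=\nu^{-289}$.

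Two bounds hold for the covariance $\Sigma$ of this vector.

- It dominates the covariance of $\xi Z$, which has trace $2$ and is at most $I$. So its two largest eigenvalues are at least $1/3$.
- The coordinates of $\xi+z\xi'$ are independent. Each has a real $2\times2$ covariance with determinant $y^2$ and trace at most $2$. Since $Z$ has orthonormal columns, $\Sigma\succeq(y^2/2)I$.

The probability of failure at $z$ is therefore $O(r^2\min\{1,r^2/y^2\})$. Summing over the grid of mesh $h_1=\nu^{-433}\le r$ gives $O(r^3h_1^{-2})=O(1/\nu)$. Each trial is thus accepted with probability at least $1/2$.

An accepted row has $\|c\|\le2\nu^{67}$, so $|cQ|=O(\nu^{69})$ on $D_0$. By (F1), $cQ$ has Lipschitz constant $O(\nu^{73})$ there. Every point of $D_0$ is within $2h_1$ of $\Gamma$, so $|cQ|\ge\frac12\nu^{-359}$ on $D_0$. After normalization, the lower bound is at least $\nu^{-427}$. All grids and convex systems have polynomial size, which completes the proof. ∎

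### Proof of Theorem 2

Here "polynomial" means at most a power of $\nu$ whose exponent depends only on $p$.

The matrix (3.1) has at most $2\nu^2$ rows, and (3.2) gives $|Q(z)|\le2\nu^2$ on $D_0$. Suppose inductively that the degree of $\pi_{k-1}$ is polynomial, and that $|\pi_{k-1}|$ and $|\pi_{k-1}|^{-1}$ are polynomially bounded on $D_0$. Let $\Pi^\perp(z)$ be the orthogonal projector onto the complement of the $k-1$ rows already constructed. The matrix $Q-Q\Pi^\perp$ has rank at most $k-1$, so
$$|Q_k|=|\pi_{k-1}|\,|Q\Pi^\perp|\ge|\pi_{k-1}|\,\sigma_k(Q)\ge\nu^{-2}|\pi_{k-1}|.$$
Also, $Q_k$ has polynomial degree, polynomial norm and at most $\nu^p$ columns. After division by its upper bound, it satisfies (3.4) with a polynomial parameter in place of $\nu$. Theorem 1 gives the inductive bounds for $\pi_k=c_kQ_k$.

Let $G$ have rows $c_1Q,\dots,c_pQ$, and let $N$ be a polynomial bound for the degrees of the $c_k$. Then
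$$\sigma_1(G)\le b:=2\nu^2\sqrt{p(N+1)},\qquad\sigma_p(G)\ge|\pi_p|\,b^{1-p}.$$
The input columns of $G(0)$ vanish, because those of $Q(0)$ do. So $\hat P=G/b$ belongs to $\mathcal S_L$ for a polynomial $L\ge N+\nu$, which can also be chosen to bound the expected time.

If $\deg q\le\nu$ and $0\le j\le N$, then (1.2) gives $R_L(z^jq)\le R_\nu(q)$. Write $c_k=\sum_jc_{kj}z^j$. By (3.2),
$$R_L(c_kQ)\le\sum_jR_\nu(c_{kj}Q)\le\varepsilon\sum_j|c_{kj}|\le\varepsilon\sqrt{N+1}.$$
Hence $R_L(\hat P)\le\varepsilon$. ∎

### Proof of Proposition 2

Let $\hat P_J$ run over the $p\times p$ submatrices of $\hat P$. The vector of their determinants has degree at most $pL$ and modulus between $L^{-p}$ and $1$ on $D_0$. By (F1) and the Lemma, $\sum_Jx_J\det\hat P_J=1$ for a symmetric holomorphic vector $x$ with a polynomial bound. Let $\iota_J$ insert coordinates in the positions $J$. Then
$$K=\sum_Jx_J\,\iota_J\operatorname{adj}\hat P_J$$
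is a polynomially bounded holomorphic right inverse of $\hat P$ with real Taylor coefficients.

Given $\varphi_0$, define the polynomial $r$ by $r_0=\hat A(0)y_0$ and $r_t=-\sum_{j>t}\hat P_jw_{t-j}$ for $t\ge1$. By (1.1) and Parseval's identity, $\|r\|\le|\varphi_0|$. Define the future signals by $\sum_{t\ge0}w_tz^t=K(z)r(z)$. The identity $\hat PKr=r$ shows that they have the prescribed $y_0$ and satisfy the model for $t\ge1$. Along this trajectory,
$$\sum_{t\ge0}(|\varphi_t|^2+|u_t|^2)\le(L+2)\big(1+\sup|K|^2\big)|\varphi_0|^2\le\tfrac12\Lambda|\varphi_0|^2$$
for a polynomial $\Lambda\ge L$.

Start from $Y_0=I$ and put
$$x^{\rm T}Y_{j+1}x=\min_u\big\{|x|^2+|u|^2+(\mathcal Ax+\mathcal Bu)^{\rm T}Y_j(\mathcal Ax+\mathcal Bu)\big\}.$$
This sequence is nondecreasing and bounded by $\frac12\Lambda I$. So $\operatorname{tr}(Y_{j+1}-Y_j)\le\frac12$ for some $j\le\Lambda\dim\varphi$. Take $Y=Y_j$, and let $Fx$ be the minimizer at that step. Then
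$$F^{\rm T}F+(\mathcal A+\mathcal BF)^{\rm T}Y(\mathcal A+\mathcal BF)\preceq Y-\tfrac12I\preceq(1-\Lambda^{-1})Y,$$
which gives (3.8). ∎

### Proof of Theorem 3

Put $n=\dim\varphi$, $k_0=\lceil4n^2/\varepsilon^2\rceil$ and $H=140\nu\Lambda^2$. These numbers are polynomial in $\nu$ and do not depend on $M$. Choose $M=\nu^{C_p'}$ to exceed the expected time of one step and to satisfy
$$M\ge\max\{4\Lambda,\ k_0,\ \sqrt{2Lk_0}/\varepsilon\},\qquad e^M\ge(k_0+1)MH^{k_0+1}.$$

**1. The plant fits the stored data.** We have $\|w\|_{t-1}\le\|\varphi\|_t$, so (3.9) gives $\|d\|_t\le\rho_t/M$. Also $\lambda^{2L}\ge1/2$. The records added at time $t$ therefore contribute to $R_\nu(P)^2$ at most
$$\rho_t^{-2}\sum_{s=0}^t\lambda^{2(t-s)}\sum_{j=0}^{L-\nu}|d_{s-j}|^2\le2LM^{-2}.$$
Thus $R_\nu(P)\le\varepsilon$, and Theorem 2 applies, at each of the first $k_0$ updates.

**2. Number of updates.** Let $W_k=\Psi_t/\rho_t^2$ at the $k$th update, so that $\operatorname{tr}W_k\le1$. Put $V_k=\varepsilon^2I+\sum_{j\le k}W_j$. For $k\le k_0+1$, the model in use before update $k$ satisfies
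$$\operatorname{tr}(\hat PV_{k-1}\hat P^{\rm T})=\varepsilon^2\|\hat P\|^2+R_L(\hat P)^2\le\nu\varepsilon^2.$$
By (3.10),
$$\nu^2\varepsilon^2=\kappa^2<\operatorname{tr}(\hat PW_k\hat P^{\rm T})\le\nu\varepsilon^2\operatorname{tr}(V_{k-1}^{-1}W_k).$$
Hence $\det V_k\ge(1+\operatorname{tr}(V_{k-1}^{-1}W_k))\det V_{k-1}\ge2\det V_{k-1}$. Iterating gives $2^k\le(1+k/\varepsilon^2)^n$. Since $\log_2(1+x)\le2\sqrt x$, this forces $k\le k_0$. So update $k_0+1$ never occurs, and statements 1 and 2 follow.

**3. Behaviour between updates.** Let $t_0$ be zero or an update time, and suppose that no update occurs in $(t_0,t]$. Put $e_s=\hat P\varphi_s$. For $t_0<s\le t$,
$$\varphi_s=(\mathcal A+\mathcal BF)\varphi_{s-1}+(\hat A(0)^{-1}e_s,\,0).$$
By (1.1) and (3.8), with $a=1-(2\Lambda)^{-1}$,
$$|\varphi_s|\le\sqrt\Lambda\Big(a^{s-t_0}|\varphi_{t_0}|+L\sum_{j=t_0+1}^sa^{s-j}|e_j|\Big).$$
Since $\sum_{j\ge0}(a/\lambda)^j\le4\Lambda$, Young's convolution inequality gives
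$$\|\varphi\|_t\le5\Lambda^{3/2}\lambda^{t-t_0}\|\varphi\|_{t_0}+4L\Lambda^{3/2}\|e\|_t.$$
The test (3.10) does not fire at $t$, so the last term is at most $\rho_t/2$. Therefore
$$\|\varphi\|_t\le10\Lambda^{3/2}\lambda^{t-t_0}\|\varphi\|_{t_0}+M\bar d. \tag{A.8}$$
Applying (A.8) after the last update proves statement 4.

**4. Transient bound.** At any $t\ge1$ we have $|u_{t-1}|\le\sqrt\Lambda\,|\varphi_{t-1}|$. So both $\|w\|_{t-1}$ and $|(w_{t-1},\dots,w_{t-L})|$ are at most $2\sqrt\Lambda\,\|\varphi\|_{t-1}$. Solving (2.1) for $y_t$ and using (1.1) and (3.9) gives
$$\|\varphi\|_t\le7\nu\sqrt\Lambda\,\|\varphi\|_{t-1}+\nu\bar d. \tag{A.9}$$
By (A.8) and (A.9), from $t_0$ up to and including the next update,
$$\|\varphi\|_t\le H\big(\lambda^{t-t_0}\|\varphi\|_{t_0}+M\bar d\big).$$
There are at most $k_0+1$ such intervals. Iterating over them and using the choice of $M$ proves statement 3. ∎
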